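\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\title{A Short Convergence Proof for Federated Sharpness-Aware Minimization with Nesterov Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), the analysis of a momentum method must control the lag of the server, the drift of the clients and the noise of sampling. Liu et al.\ derive the non-convex rate of \textbf{FedNSAM} by substituting bounds on all three into one stochastic descent inequality. We prove their rate from two short, independent lemmas about a single scalar, the \textbf{progress} of a round. The server lemma is deterministic and holds for arbitrary updates. The client lemma concerns one round of ordinary local SGD and solves no recursion. The resulting bound has explicit constants, and the perturbation contributes only $48L^2\rho^2$ to it. A one-dimensional example shows that this order is optimal. It also shows that the published statement must be read with a squared gradient norm, and determines what its hidden constant must depend on.
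\end{abstract}

\noindent\textbf{Keywords:} Federated Learning, Sharpness-Aware Minimization, Nesterov Momentum

\section{Introduction}

Federated learning (FL) fits one model to data held by many clients, which take several gradient steps between communications with a server \cite{mcmahan}. Two common additions to this scheme are server momentum and sharpness-aware minimization (SAM) \cite{foret}. The \textbf{FedNSAM} algorithm of Liu, Shang, Tian, Liu and Liu \cite{liu} combines them, using the server momentum both to extrapolate and to choose the SAM perturbation.

Their main theorem \cite[Theorem 1]{liu} is a convergence rate for smooth non-convex losses with heterogeneous data and partial participation. Its proof uses six auxiliary lemmas. It bounds the momentum by the updates, the updates by the client drift, and the drift by unrolling a recursion, and then collects the resulting coefficients.

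Most of this work can be avoided. The server's part of the argument needs no probability, and the clients' part needs no momentum. We treat the two parts separately, and they give an upper and a lower bound on the same quantity.

\medskip\noindent\textbf{Contributions.}

$\bullet$ We give a self-contained proof of the \textbf{FedNSAM} rate from two short lemmas. It covers all momentum parameters, numbers of local steps and participation rates, with explicit constants (Theorem~\ref{thm:main}). It also gives the rate of FedACG \cite{kim} (Remark~\ref{rem:acg}).

$\bullet$ We settle how the published statement is to be read. Its main text prints the gradient norm without a square, while its proof treats the squared norm. We prove the squared bound with the constant $512+24/\sqrt{L\cF}$, where $L$ is the smoothness and $\cF$ the initial gap. The unsquared bound is false, and the factor $1/\sqrt{L\cF}$ is necessary (Theorem~\ref{thm:lower}).

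\section{Related work}

\textbf{$\bullet$ Momentum in FL:}
The closest result before \cite{liu} is Theorem 1 of Kim, Kim and Han \cite{kim} on FedACG. Without its proximal term, FedACG is \textbf{FedNSAM} with zero perturbation. Sun et al.\ \cite{sun} analyze a general family of server momentum rules. Cheng et al.\ \cite{cheng} remove the heterogeneity assumption for a different method, which mixes momentum into each local direction. The auxiliary sequence in our Lemma~\ref{lem:server} is the standard one for momentum methods \cite{ghadimi,yu,wangyurtsever}, and is also used in \cite{liu}.

\noindent\textbf{$\bullet$ Client Drift in FL:}
We take from \cite{huo,reddi} the view of a round as one biased gradient; SGD with biased gradients is studied in \cite{ajalloeian}. The recursive drift bound and the step-size balancing used in \cite{liu} are those of \cite{scaffold}, and we keep the balancing. Writing the drift as a gradient sum plus a martingale is also known; see, for example, \cite[Lemma D.10]{morishita}. Absorbing a drift term into the left side of its own bound is familiar from random reshuffling \cite{mishchenko}. Our contribution is an arrangement of these standard tools that removes the intermediate estimates.

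\noindent\textbf{$\bullet$ Convergence of SAM:}
SAM is analyzed as a local optimizer for FL in \cite{qu}. Si and Yun \cite{siyun} show that an additive term of order $L^2\rho^2$ is unavoidable when the perturbation follows the gradient. Theorem~\ref{thm:lower} is an analogue for a perturbation that follows the momentum.

\section{Rethinking FedNSAM}

\subsection{FL Problem Setup}

There are $N$ clients with losses $F_i:\mathbb{R}^p\to\mathbb{R}$. Given a starting point $\theta^0$, put
\[
F=\frac1N\sum_{i=1}^N F_i,\qquad \cF=F(\theta^0)-\inf F .
\]
The gap $\cF$ is called $F$ in \cite{liu}. We take $0<\cF<\infty$; if $\cF=0$, then $\theta^0$ is already optimal.

\subsection{The FedNSAM Update}

Fix $\lambda\in[0,1)$, $\rho\ge0$ and $\eta>0$, and let $m^0=0$. Round $t=1,\dots,T$ uses the extrapolated model and the perturbation
\[
x^t=\theta^{t-1}+\lambda m^{t-1},\qquad
\delta^t=-\rho\,\frac{m^{t-1}}{\|m^{t-1}\|},
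\]
with $\delta^t=0$ when $m^{t-1}=0$. (The pseudocode of \cite{liu} writes $m^t$ for the momentum available at the start of round $t$. We use the indexing of its theorem.)

The server draws a fresh set $S_t$ of $S$ clients uniformly without replacement. Each of them starts at $\theta^t_{i,0}=\theta^{t-1}$ and takes $K$ steps
\[
\theta^t_{i,k+1}=\theta^t_{i,k}-\eta\nabla F_i\big(\theta^t_{i,k}+\lambda m^{t-1}+\delta^t;\zeta^t_{i,k}\big),\qquad 0\le k<K .
\]
The server then sets $m^t=\lambda m^{t-1}+\frac1S\sum_{i\in S_t}(\theta^t_{i,K}-\theta^t_{i,0})$ and $\theta^t=\theta^{t-1}+m^t$.

\subsection{One Round as Local SGD}

List $S_t$ in uniformly random order as $i_1,\dots,i_S$. Let $g_{j,k}$ be the stochastic gradient of client $i_j$ at step $k$, and let $y_{j,k}$ be the point where it is evaluated. With $h=\eta K$, the algorithm reads
\begin{align}
\text{clients:}\quad & y_{j,k}=x^t+\delta^t-\eta\sum_{l<k}g_{j,l},
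&& G^t=\frac1{KS}\sum_{j,k}g_{j,k}, \label{eq:client}\\
\text{server:}\quad & m^t=\lambda m^{t-1}-hG^t,
&& \theta^t=\theta^{t-1}+m^t. \label{eq:server}
\end{align}
Thus the clients run ordinary SGD from $x^t+\delta^t$. Our upper bounds use only that $\|\delta^t\|\le\rho$.

\section{Proposed Proof}

\subsection{The Progress of a Round}

For $L$-smooth losses, define the \textbf{progress} of round $t$ by
\begin{equation}\label{eq:progress}
P^t=\langle\nabla F(x^t),G^t\rangle-a\|G^t\|^2,\qquad a=\frac{hL}{(1-\lambda)^2}.
\end{equation}
Lemma~\ref{lem:server} uses only \eqref{eq:server}. It says that the total progress is at most $(1-\lambda)\cF/h$, whatever the vectors $G^t$ are. Lemma~\ref{lem:client} uses only \eqref{eq:client}. It says that the expected progress of a round is at least $\frac14\|\nabla F(x^t)\|^2$ minus a fixed error. Comparing the two bounds proves the theorem.

\subsection{Discussion}

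\textbf{$\bullet$ Comparison on the server side:}
The proof in \cite{liu} splits the momentum cross term by a weighted Young inequality, and then needs a lemma on $\sum_t\E\|m^t\|^2$. We bound this cross term and the second-order error together, by the mean value theorem. What remains is one geometric series.

\noindent\textbf{$\bullet$ Comparison on the client side:}
The proof in \cite{liu} estimates the inner product, the second moment and the drift separately. We read all three from one decomposition of $g_{j,k}$. We measure errors in root mean square, where the triangle inequality loses no constant, and the drift bound becomes one linear inequality in one unknown. Table~\ref{tab:compare} summarizes the differences.

\begin{table}[ht]
\centering
\caption{Steps of the two proofs. Lemma numbers in the middle column refer to \cite{liu}.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
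\textbf{Step} & \textbf{Liu et al.} & \textbf{This paper}\\
\midrule
Momentum & weighted Young inequality and Lemma 5 & mean value theorem, pathwise\\
Second moment & separate chain of bounds (Lemmas 3 and 6) & average of one decomposition\\
Client drift & recursion over local steps (Lemma 7) & one linear inequality\\
Assembly & three nested substitutions & two bounds on $\sum_t\E P^t$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

We work under the assumptions of \cite{liu}. Their heterogeneity bound is needed only on average over the clients.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_i$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
For every $x$, $\frac1N\sum_{i=1}^N\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma_g^2$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:noise}
Every gradient evaluation uses a fresh mini-batch. Given the sampled clients and all earlier evaluations, it is unbiased and has variance at most $\sigma^2$.
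\end{assumption}

\subsection{Convergence Results}

Write
\[
\cG_T=\frac1T\sum_{t=1}^T\E\big\|\nabla F(\theta^{t-1}+\lambda m^{t-1})\big\|^2,\quad
M_1^2=\sigma^2+K\Big(1-\frac SN\Big)\sigma_g^2,\quad
M_2=\frac{\sigma^2}K+\sigma_g^2 .
\]
The rate stated in \cite[Theorem 1]{liu} is $\mathcal{O}(\cB_T)$, where
\[
\cB_T=\frac{M_1\sqrt{L\cF}}{\sqrt{TKS(1-\lambda)}}
+\frac{(L\cF)^{2/3}M_2^{1/3}}{T^{2/3}}
+\frac{L\cF}{T(1-\lambda)}+\frac{L^4(1-\lambda)}{T}.
\]
As in the proof given there, the rate refers to a suitably chosen $\eta\le(1-\lambda)^2/(128KL)$.

\begin{theorem}[Non-convex convergence]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold. For every $\rho\ge0$ and every $0<\eta\le\frac{(1-\lambda)^2}{16KL}$, with $h=\eta K$,
\begin{equation}\label{eq:fixed}
\cG_T\le\frac{4(1-\lambda)\cF}{hT}+\frac{24hLM_1^2}{(1-\lambda)^2KS}+96h^2L^2M_2+48L^2\rho^2 .
\end{equation}
For the step size $\eta\le\frac{(1-\lambda)^2}{128KL}$ given in \eqref{eq:step},
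\begin{equation}\label{eq:tuned}
\cG_T\le\frac{28M_1\sqrt{L\cF}}{\sqrt{TKS(1-\lambda)}}
+\frac{100\big((1-\lambda)L\cF\big)^{2/3}M_2^{1/3}}{T^{2/3}}
+\frac{512L\cF}{T(1-\lambda)}+48L^2\rho^2 .
\end{equation}
In particular, for this step size and $\rho=1/\sqrt T$,
\begin{equation}\label{eq:printed}
\cG_T\le\Big(512+\frac{24}{\sqrt{L\cF}}\Big)\cB_T .
\end{equation}
\end{theorem}

Inequality \eqref{eq:printed} is the theorem of \cite{liu}, with a constant independent of $T$, $K$, $S$, $N$, $\lambda$, $\sigma$ and $\sigma_g$. The discussion after that theorem takes $L\cF>1$, and then the constant is at most $536$.

The appendix of \cite{liu} restates the theorem for the best iterate, with only the first three terms of \eqref{eq:tuned}. That form follows too, since a minimum is at most an average. Its constant is absolute if $\rho^2\le\cF/((1-\lambda)LT)$, and is $\mathcal{O}(1+L/\cF)$ if $\rho=1/\sqrt T$.

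\subsection{Perturbation Analysis}

The next result is not used in the proof of Theorem~\ref{thm:main}. It shows that the square and the dependence on $L\cF$ in \eqref{eq:printed} are forced.

\begin{theorem}\label{thm:lower}
Let $L,\rho>0$, $\lambda\in(0,1)$ and $\cF\ge L\rho^2/8$. There is a one-dimensional $L$-smooth problem with initial gap $\cF$, $N=S=K=1$ and $\sigma=\sigma_g=0$, on which \textbf{FedNSAM} has
\[
|F'(x^t)|\ge L\rho/3\qquad\text{for all } t\ge1 \text{ and all } 0<\eta\le(1-\lambda)^2/(16L).
\]
\end{theorem}

It has three consequences.

(i) Letting $T\to\infty$ with $\rho$ fixed shows that the order of the term $L^2\rho^2$ in \eqref{eq:tuned} is optimal.

(ii) Take $L=\cF=1$, $\lambda=\frac12$ and $\rho=1/\sqrt T$. The average unsquared gradient norm is at least $1/(3\sqrt T)$, while $\cB_T=5/(2T)$. So the bound fails without the square.

(iii) Take $T\ge2$, $L=1$, $\cF=1/(8T)$ and $\rho=1-\lambda=1/\sqrt T$. Then $\cG_T\ge1/(9T)$ and $\cB_T=\frac98T^{-3/2}$, so $\cG_T\ge\cB_T/(29\sqrt{L\cF})$ for every admissible step size. So the constant in \eqref{eq:printed} has the correct order as $L\cF\to0$.

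\section{Conclusion}

We proved the convergence rate of \textbf{FedNSAM} by bounding its \textbf{progress} from above at the server and from below at the clients. The two bounds are independent. Any other local solver can therefore be analyzed under the same server rule by proving a one-round bound like Lemma~\ref{lem:client}.

\begin{thebibliography}{99}\small

\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. In \emph{ICLR}, 2024.

\bibitem{foret} P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. arXiv:2010.01412, 2020.

\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.

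\bibitem{huo} Z. Huo, Q. Yang, B. Gu, L. Carin, and H. Huang. Faster on-device training using new federated momentum algorithm. arXiv:2002.02090, 2020.

\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem{kim} G. Kim, J. Kim, and B. Han. Communication-efficient federated learning with accelerated client gradient. In \emph{CVPR}, 2024. arXiv:2201.03172.

\bibitem{liu} J. Liu, F. Shang, Y. Tian, H. Liu, and Y. Liu. Consistency of local and global flatness for federated learning. In \emph{ACM Multimedia}, 2025. arXiv:2602.23827.

\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem{mishchenko} K. Mishchenko, A. Khaled, and P. Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020.

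\bibitem{morishita} G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.

\bibitem{qu} Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang, and Z. Lu. Generalized federated learning via sharpness aware minimization. In \emph{ICML}, 2022.

\bibitem{reddi} S. Reddi, Z. Charles, M. Zaheer, Z. Garrett, K. Rush, J. Kone\v{c}n\'y, S. Kumar, and H. B. McMahan. Adaptive federated optimization. In \emph{ICLR}, 2021.

\bibitem{siyun} D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. arXiv:2306.09850, 2023.

\bibitem{sun} J. Sun, X. Wu, H. Huang, and A. Zhang. On the role of server momentum in federated learning. In \emph{AAAI}, 2024. arXiv:2312.12670.

\bibitem{wangyurtsever} Z. Wang and A. Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

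\bibitem{yu} H. Yu, R. Jin, and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In \emph{ICML}, 2019.

\end{thebibliography}

\section*{Appendix A: Basic Facts}

Let $\E_t$ be expectation given the rounds before $t$, and write $\|X\|_*=(\E_t\|X\|^2)^{1/2}$. All iterates and gradients are square integrable, because each step preserves this property by Assumptions~\ref{as:smooth} and~\ref{as:noise}. In round $t$, decompose
\begin{equation}\label{eq:split}
g_{j,k}=\underbrace{\nabla F(x^t)}_{u}
+\underbrace{\nabla F_{i_j}(x^t)-\nabla F(x^t)}_{d_j}
+\underbrace{\nabla F_{i_j}(y_{j,k})-\nabla F_{i_j}(x^t)}_{e_{j,k}}
+\underbrace{g_{j,k}-\nabla F_{i_j}(y_{j,k})}_{\xi_{j,k}} .
\end{equation}
A bar denotes the average over $j$ and $k$.

\emph{Gradient noise.} By Assumption~\ref{as:noise}, the $\xi_{j,k}$ are martingale differences given the sampled clients. Hence they have mean zero and are orthogonal in mean square to each other and to every $d_{j'}$. Also $\|\xi_{j,k}\|_*\le\sigma$.

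\emph{Client sampling.} Each $i_j$ is uniform, so $\E_td_j=0$ and $\|d_j\|_*\le\sigma_g$. The deviations of the $N$ clients sum to zero, so $\E_t[d_{j'}\mid i_j]=-d_j/(N-1)$ for $j'\ne j$. For $N\ge2$ this gives
\[
\|\bar d\|_*^2=\frac{\|d_1\|_*^2}{S}\Big(1-\frac{S-1}{N-1}\Big)\le\frac{2\sigma_g^2}{S}\Big(1-\frac SN\Big),
\]
and for $N=1$ we have $\bar d=0$. Therefore $n=\bar d+\bar\xi$ satisfies
\begin{equation}\label{eq:noise}
\E_tn=0,\qquad \|n\|_*^2\le\|\bar d\|_*^2+\frac{\sigma^2}{KS}\le\frac{2M_1^2}{KS}.
\end{equation}

\section*{Appendix B: Main Lemmas}

\begin{lemma}[Server]\label{lem:server}
Let $\nabla F$ be $L$-Lipschitz. For arbitrary vectors $G^1,\dots,G^T$, the iteration \eqref{eq:server} satisfies $\sum_{t=1}^TP^t\le(1-\lambda)\cF/h$.
\end{lemma}

\begin{proof}
Put $\gamma=h/(1-\lambda)$ and $z^t=\theta^t+\frac{\lambda}{1-\lambda}m^t$. Then $z^0=\theta^0$, and \eqref{eq:server} gives
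\[
z^t-z^{t-1}=-\gamma G^t,\qquad
z^{t-1}-x^t=\frac{\lambda^2}{1-\lambda}m^{t-1}=-\gamma\sum_{s<t}\lambda^{t-s+1}G^s .
\]
So the segment $[z^{t-1},z^t]$ lies within distance $\gamma\sum_{s\le t}\lambda^{t-s}\|G^s\|$ of $x^t$. By the mean value theorem, $F(z^{t-1})-F(z^t)=\gamma\langle\nabla F(w),G^t\rangle$ for some $w$ on this segment. Hence
\[
\langle\nabla F(x^t),G^t\rangle\le\frac{F(z^{t-1})-F(z^t)}{\gamma}
+L\gamma\sum_{s\le t}\lambda^{t-s}\|G^s\|\,\|G^t\| .
\]
Sum over $t$. The first terms telescope to at most $\cF/\gamma$. For each fixed lag $t-s$, the products $\|G^s\|\|G^t\|$ sum to at most $\sum_t\|G^t\|^2$ by Cauchy--Schwarz. So the second terms sum to at most $\frac{L\gamma}{1-\lambda}\sum_t\|G^t\|^2=a\sum_t\|G^t\|^2$.
\end{proof}

\begin{lemma}[Clients]\label{lem:client}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold and let $a\le\frac1{16}$. Then
\[
\E_tP^t\ge\frac14\|\nabla F(x^t)\|^2-R,\qquad
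R=\frac{6aM_1^2}{KS}+24h^2L^2M_2+12L^2\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $b=\max_{j,k}\|e_{j,k}\|_*$. By smoothness, $b\le L\max_{j,k}\|y_{j,k}-x^t\|_*$. Insert \eqref{eq:split} into \eqref{eq:client}. The triangle inequality and $\|\sum_{l<k}\xi_{j,l}\|_*\le\sqrt K\sigma$ give
\[
b\le L\rho+hL\big(\|u\|+\sigma_g+b+\sigma/\sqrt K\big).
\]
Since $hL\le a\le\frac12$, it follows that $b\le2\big(L\rho+a\|u\|+hL\sqrt{2M_2}\big)$, and so
\begin{equation}\label{eq:bias}
b^2\le12L^2\rho^2+12a^2\|u\|^2+24h^2L^2M_2 .
\end{equation}
Averaging \eqref{eq:split} gives $G^t=u+\bar e+n$ with $\|\bar e\|_*\le b$. By \eqref{eq:noise} and $\|u\|b\le\frac12(\|u\|^2+b^2)$,
\[
\E_tP^t\ge\|u\|^2-\|u\|b-3a\big(\|u\|^2+b^2+\|n\|_*^2\big)
\ge\Big(\frac12-3a\Big)\|u\|^2-b^2-\frac{6aM_1^2}{KS}.
\]
Now apply \eqref{eq:bias} and $\frac12-3a-12a^2\ge\frac14$.
\end{proof}

\section*{Appendix C: Theoretical Results}

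\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition on $\eta$ says that $a\le\frac1{16}$. The two lemmas give
\[
T\Big(\frac{\cG_T}{4}-R\Big)\le\sum_{t=1}^T\E P^t\le\frac{(1-\lambda)\cF}{h},
\]
which is \eqref{eq:fixed}. Now choose $\eta=\min\{h_1,h_2,h_3\}/K$, where
\begin{equation}\label{eq:step}
h_1=\Big(\frac{(1-\lambda)^3\cF KS}{LM_1^2T}\Big)^{1/2},\qquad
h_2=\Big(\frac{(1-\lambda)\cF}{L^2M_2T}\Big)^{1/3},\qquad
h_3=\frac{(1-\lambda)^2}{128L},
\end{equation}
and a zero denominator gives $+\infty$. Put $r_q=(1-\lambda)\cF/(h_qT)$ for $q=1,2,3$. The first three terms of \eqref{eq:fixed} are at most $4(r_1+r_2+r_3)$, $24r_1$ and $96r_2$, respectively. Thus $\cG_T\le28r_1+100r_2+4r_3+48L^2\rho^2$, which is \eqref{eq:tuned}.

Finally, for $\rho^2=1/T$ the arithmetic--geometric mean inequality gives
\[
2\sqrt{L\cF}\,L^2\rho^2\le\frac{L\cF}{T(1-\lambda)}+\frac{L^4(1-\lambda)}{T}\le\cB_T .
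\]
The first three terms of \eqref{eq:tuned} sum to at most $512\cB_T$, so \eqref{eq:printed} follows.
\end{proof}

\begin{remark}\label{rem:acg}
The weaker condition $\frac1N\sum_i\|\nabla F_i\|^2\le\sigma_g^2+B^2\|\nabla F\|^2$, with $B\ge1$, is used in \cite{kim} and mentioned in the appendix of \cite{liu}. Lemma~\ref{lem:client} uses heterogeneity only at $x^t$, so it applies with $\sigma_g^2+(B^2-1)\|u\|^2$ in place of $\sigma_g^2$. If $a\le1/(64B^2)$, this increases $R$ by at most $(6a+24a^2)B^2\|u\|^2\le\|u\|^2/8$. Hence \eqref{eq:fixed} holds with its right side doubled. Taking $\rho=0$ and $h_3=(1-\lambda)^2/(64L(B^2+1))$ gives the rate of \cite[Theorem 1]{kim} for FedACG without the proximal term.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $r\ge0$ with $L\rho^2/8+Lr^2=\cF$. Let $\theta^0=0$ and
\[
F'(x)=L\big(\rho/2-|x|\big)_++L\big(r-|x+\rho+r|\big)_+ ,
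\]
where $v_+=\max\{v,0\}$. The two summands have disjoint supports, so $F'$ is $L$-Lipschitz. The function $F$ is nondecreasing and attains its minimum, and its initial gap is $\int_{-\infty}^0F'=\cF$.

In the first round $x^1=\delta^1=0$, so $G^1=L\rho/2$. Let $t\ge2$ and suppose that $G^s=0$ for $1<s<t$. Then
\[
m^{t-1}=-\eta\lambda^{t-2}G^1<0,\qquad
x^t=-\eta(1+\lambda+\dots+\lambda^{t-1})G^1\in[-\rho/32,0].
\]
Hence $\delta^t=\rho$ and $G^t=F'(x^t+\rho)=0$. By induction, $x^t\in[-\rho/32,0]$ for all $t$. On this interval $F'\ge15L\rho/32\ge L\rho/3$.
\end{proof}

\end{document}
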